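# A Short Regret Analysis of CC-MAB with Volatile Arms and Submodular Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the regret bound of Chen, Xu and Lu for CC-MAB, a contextual combinatorial bandit algorithm for volatile arms and submodular rewards. The original proof sorts all subsets of arms into suboptimal and near-optimal ones, and bounds the probability of choosing each suboptimal subset. We avoid this classification by applying the greedy guarantee to the estimated qualities, on which the algorithm actually runs. The only probabilistic work left is one application of Markov's inequality to a single hypercube. For the same algorithm and parameters, we obtain the $O(T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$ bound at every horizon $T$, with each term no larger than in the original theorem. The factor $\binom{M^{\max}}{B}$ disappears, so the bound does not depend on the number of arriving arms.

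## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner must collect reward from arms while it is still finding out how good they are. Applications such as crowdsourcing complicate this task in three ways. Several arms are selected at once, and their joint reward has diminishing returns. The available arms change from round to round. An arm may also never return, so its quality has to be inferred from its context.

Chen, Xu and Lu [1] designed CC-MAB for this setting. It divides the context space into hypercubes, explores a hypercube when it has too few samples, and otherwise selects arms greedily. Their main theorem is an explicit sublinear bound on its $(1-1/e)$-regret. Although the algorithm is simple, the proof is long. Most of it concerns subsets of arms, whereas the algorithm estimates only one number per hypercube.

We work with these numbers directly, and our contribution has three parts: (i) We give a short, self-contained proof of [1, Theorem 1], including its explicit constants. (ii) The same proof removes all dependence on the number of arriving arms, and it allows arrivals to depend on the past. (iii) It bypasses two steps of the original argument that are not justified as written (Section 3.3).

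### 1.1 Difference from Existing Analyses

***Exploration with a control function***: The analysis in [1] separates the regret of exploration, of suboptimal choices and of near-optimal choices. This scheme appears earlier in [2, 3] and is used again in [4]. We keep its counting argument for exploration and replace the other two parts. The proof in [1] is the only earlier proof of this theorem that we know.

***Approximation oracles and clean events***: Combining an approximation oracle with a smoothness condition is standard in combinatorial bandits [5]. The argument closest to ours is that of Nie et al. [6], who analyze explore-then-commit using a clean event and the robustness of an offline algorithm. They have fixed arms and predetermined sample sizes, and CC-MAB has neither. On the other hand, the estimated objective here is itself submodular, so we need no robust version of the greedy guarantee.

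***Concentration with random sample sizes***: The exponential supermartingale we use is classical [7]. Combes and Proutiere [8, Lemma 4.3] state a closely related inequality for adaptively sampled arms. We add one elementary observation: the supermartingale equals one on an unvisited hypercube. Keeping this term in Markov's inequality makes the union bound cost the number of samples, however many hypercubes or arms there are.

***Adaptive discretization***: Nika, Elahi and Tekin [9] obtain a better regret exponent for Lipschitz qualities with ACC-UCB. That is a different algorithm, and its guarantee does not bound the regret of CC-MAB.

Section 2 sets up the problem. Section 3 recalls the algorithm, states the bound and compares the two proofs. Section 4 concludes, and Appendix A proves the theorem.

## 2 Preliminaries and Problem Formulation

There are $T$ time slots and an integer budget $B\ge1$. At the start of slot $t$, the learner sees a finite arm set $\mathcal M^t$, a context $x_m^t\in\mathcal X=[0,1]^D$ for each $m\in\mathcal M^t$, and a reward function $u$. All of these may depend on the past, and we omit the time index of $u$. The learner selects $\mathcal S^t\subseteq\mathcal M^t$ with $|\mathcal S^t|\le B$ and observes the qualities $r_m^t$ of the selected arms.

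Let $\mathcal F^t$ be the history up to and including the choice of $\mathcal S^t$. Given $\mathcal F^t$, the qualities $r_m^t$ are independent, lie in $[0,r^{\max}]$, and have means $\mu(x_m^t)$ for an unknown function $\mu$. Write $\boldsymbol\mu^t=(\mu(x_m^t))_{m\in\mathcal M^t}$.

For every quality vector $\boldsymbol v\in[0,r^{\max}]^{\mathcal M^t}$, the set function $u(\boldsymbol v,\cdot)$ is nonnegative, monotone and submodular. Thus, for $m\notin\mathcal S$, the marginal reward $\Delta(\boldsymbol v,m|\mathcal S)=u(\boldsymbol v,\mathcal S\cup\{m\})-u(\boldsymbol v,\mathcal S)$ is nonnegative and does not increase as $\mathcal S$ grows. Rewards are on the scale of the qualities: for $|\mathcal S|\le B$,

$$u(\boldsymbol v,\mathcal S)\le Br^{\max},\qquad |u(\boldsymbol v,\mathcal S)-u(\boldsymbol w,\mathcal S)|\le B\|\boldsymbol v-\boldsymbol w\|_\infty. \tag{1}$$

As in [1], the expected reward of a set $\mathcal S$ is $u(\boldsymbol\mu^t,\mathcal S)$. Let $\mathcal S^{*,t}$ maximize it subject to $|\mathcal S|\le B$, and put $\rho=1-1/e$. The regret is

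$$R(T)=\sum_{t=1}^T\mathbb E[\ell_t],\qquad \ell_t=\rho\,u(\boldsymbol\mu^t,\mathcal S^{*,t})-u(\boldsymbol\mu^t,\mathcal S^t). \tag{2}$$

**Remark** (The hypotheses are those of [1]). Some of these conditions are used in the appendix of [1] without being listed in its theorem. Independence and boundedness enter at its equation (22). The first part of (1) enters in its Lemma 2, and the second just before its equation (22) and in its equation (28).

Condition (1) also follows from the description of the model in [1]. There $u(\boldsymbol v,\{m\})=v_m$, only the qualities of selected arms affect the reward, and $\mathbb E[u(\boldsymbol r,\mathcal S)]=u(\mathbb E\boldsymbol r,\mathcal S)$ whatever the unknown quality distributions are. The last property makes $u$ affine in each $v_m$. The marginal reward of $m$ lies between $0$ and $v_m$, so its slope in $v_m$ lies in $[0,1]$. Adding one arm at a time gives the first part of (1), and changing one coordinate at a time gives the second.

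The *greedy algorithm* on $\boldsymbol v$ starts from the empty set and repeatedly adds an arm of largest marginal reward, until it holds $B$ arms or none remain. We include the classical proof of its guarantee.

**Lemma 1** (Nemhauser, Wolsey and Fisher [10]). *The greedy set $\mathcal S$ for $\boldsymbol v$ satisfies $u(\boldsymbol v,\mathcal S)\ge\rho\,u(\boldsymbol v,\mathcal O)$ for every $\mathcal O\subseteq\mathcal M^t$ with $|\mathcal O|\le B$.*

*Proof.* If $|\mathcal M^t|\le B$, all arms are selected and monotonicity suffices. Otherwise, let $f=u(\boldsymbol v,\cdot)$, let $\mathcal S_k$ be the set after $k$ steps, and put $g_k=f(\mathcal O)-f(\mathcal S_k)$. For $k<B$, monotonicity, submodularity and the greedy rule give

$$g_k\le\sum_{m\in\mathcal O\setminus\mathcal S_k}\Delta(\boldsymbol v,m|\mathcal S_k)\le B(g_k-g_{k+1}).$$

Hence $g_B\le(1-1/B)^Bg_0\le f(\mathcal O)/e$. □

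## 3 Contextual Combinatorial MAB

### 3.1 Algorithm Structure

CC-MAB [1] takes an integer $h_T$ and a control function $K(t)$. It forms a partition $\mathcal P_T$ of $\mathcal X$ into $h_T^D$ hypercubes of side $1/h_T$. For $p\in\mathcal P_T$, let $C^t(p)$ count the selections, before slot $t$, of arms with context in $p$. Let $\hat r^t(p)$ be the average of their observed qualities, or zero if there are none. Each arriving arm receives the estimate of its hypercube, and these estimates form the vector $\hat{\boldsymbol r}^t$.

---
**Algorithm 1** CC-MAB [1], slot $t$

1. Call an arriving arm *under-explored* if its hypercube $p$ has $C^t(p)\le K(t)$. Let $q$ be the number of such arms.
2. *Exploration* ($q>0$): if $q\ge B$, select $B$ under-explored arms at random. Otherwise select all $q$ and fill the remaining places greedily using $\hat{\boldsymbol r}^t$.
3. *Exploitation* ($q=0$): select the greedy set for $\hat{\boldsymbol r}^t$.
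4. Observe the qualities of the selected arms, and update the counters and averages.
---

### 3.2 Parameter Design and Regret Analysis

We use the smoothness assumption and the parameters of [1]. Logarithms are natural, and we abbreviate

$$\kappa=\frac{\alpha}{3\alpha+D},\qquad\text{so that}\qquad 1-\kappa=\frac{2\alpha+D}{3\alpha+D},\qquad 1-3\kappa=\frac{D}{3\alpha+D}.$$

**Assumption 1** (Hölder Condition). *For some $L,\alpha>0$ and all $x,x'\in\mathcal X$, we have $|\mu(x)-\mu(x')|\le L\|x-x'\|_2^\alpha$.*

**Theorem 1** (Regret Upper Bound). *Under Assumption 1, for every $T\ge1$, CC-MAB with $K(t)=t^{2\kappa}\log t$ and $h_T=\lceil T^{1/(3\alpha+D)}\rceil$ satisfies*

$$
\begin{aligned}
R(T)\le{}&\rho Br^{\max}2^D\left(T^{1-\kappa}\log T+T^{1-3\kappa}\right)+\rho B^2r^{\max}\frac{\pi^2}{3}\\
&+\left(2BLD^{\alpha/2}+\frac{2Br^{\max}}{1-\kappa}\right)T^{1-\kappa}.
\end{aligned}\tag{3}
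$$

*Proof.* The proof is given in Appendix A. □

When at most $M^{\max}$ arms arrive per slot, the bound in [1, Theorem 1] reads

$$
\begin{aligned}
R(T)\le{}&\rho Br^{\max}2^D\left(T^{1-\kappa}\log T+T^{1-3\kappa}\right)+\rho B^2r^{\max}\binom{M^{\max}}{B}\frac{\pi^2}{3}\\
&+\left(3BLD^{\alpha/2}+\frac{2Br^{\max}+2BLD^{\alpha/2}}{1-\kappa}\right)T^{1-\kappa}.
\end{aligned}\tag{4}
$$

If $M^{\max}\ge B$, each term of (3) is at most the corresponding term of (4). If $M^{\max}<B$, every arriving arm is selected and $R(T)\le0$. Theorem 1 therefore implies the original theorem in all cases. The binomial factor that it removes can be large: for $M^{\max}=100$ and $B=50$, values used in the experiments of [1], it is about $10^{29}$.

### 3.3 Comparison with the Original Proof

The proof in [1] introduces a reference set, the greedy set for the mean qualities at the hypercube centers, and classifies every $B$-subset by its gap to that set. This requires five auxiliary quality vectors, a gap threshold with a compatibility condition, three events for each suboptimal subset, a union bound over subsets, and a separate analysis of near-optimal subsets. Our proof uses none of these. It compares the selected set with the optimum in the single line (9), and its deviation event does not involve subsets or the reward function.

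Two difficulties disappear as well. First, equation (19) of [1] assumes that the selected set has estimated reward at least that of the reference set. The greedy algorithm does not ensure this. For example, take $B=2$, arms $a,b,c$, qualities in $[0,1]$, and

$$u(\boldsymbol v,\mathcal S)=\sum_{m\in\mathcal S}v_m-\tfrac12\,\mathbf 1\{c\in\mathcal S\}\,v_c\sum_{m\in\mathcal S\setminus\{c\}}v_m .$$

Let all means and estimates be close to $1/2$, with $a$ having the largest mean and $c$ the largest estimate. The reference set is $\{a,b\}$, with estimated reward close to $1$. The selected set contains $c$, and its estimated reward is close to $7/8$. Our proof never compares two greedy sets.

Second, equation (22) of [1] applies Hoeffding's inequality for a fixed sample size to a counter that depends on the observed qualities. Lemma 3 below allows for this dependence.

## 4 Conclusion

We proved the regret bound of CC-MAB by counting exploration phases, bounding the noise in one hypercube, and applying the greedy guarantee to the estimates. The algorithm and the exponent of $T$ are unchanged. The proof needs no classification of subsets, and its bound is independent of how many arms arrive.

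## A Proof of Theorem 1

Define the normalized noise of a sample and the total noise in a hypercube by

$$\xi_m^\tau=\frac{r_m^\tau-\mu(x_m^\tau)}{r^{\max}},\qquad Z^t(p)=\sum_{\tau<t}\ \sum_{m\in\mathcal S^\tau:\,x_m^\tau\in p}\xi_m^\tau .$$

Put $\varepsilon_t=\sqrt{3/2}\;t^{-\kappa}$, so that $2\varepsilon_t^2K(t)=3\log t$. Call $p$ *misleading* in slot $t$ if

$$C^t(p)>K(t)\quad\text{and}\quad|Z^t(p)|>\varepsilon_tC^t(p).$$

Let $N$ be the number of exploration phases, and let $E_t$ be the event that some hypercube is misleading in slot $t$. Call slot $t$ *clean* if it is an exploitation phase and $E_t$ does not occur. By (1), $\ell_t\le\rho Br^{\max}$ in every slot. Therefore

$$R(T)\le\rho Br^{\max}\Big(\mathbb E[N]+\sum_{t=1}^T\Pr(E_t)\Big)+\sum_{t=1}^T\mathbb E\big[\ell_t\mathbf 1\{t\text{ is clean}\}\big]. \tag{5}$$

We begin by counting exploration phases, as in [1].

**Lemma 2** (Bound for $N$). *On every sample path, $N\le2^D\left(T^{1-\kappa}\log T+T^{1-3\kappa}\right)$.*

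*Proof of Lemma 2.* An exploration phase $t$ selects an arm from some hypercube $p$ with $C^t(p)\le K(t)\le K(T)$. Label the phase by one such pair $(p,C^t(p))$. That counter then increases, so no label is used twice. There are at most $h_T^D(K(T)+1)$ labels, and $h_T^D\le2^DT^{1-3\kappa}$. □

The next step uses Hoeffding's lemma [7]: if $\xi$ has mean zero and lies in an interval of length one, then

$$\mathbb E\big[e^{\lambda\xi-\lambda^2/8}\big]\le1\qquad\text{for all }\lambda\in\mathbb R. \tag{6}$$

Indeed, $\psi(\lambda)=\log\mathbb E[e^{\lambda\xi}]$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a distribution on the same interval, and so is at most $1/4$.

**Lemma 3** (Bound for $\Pr(E_t)$). *For every $t$, $\Pr(E_t)\le2Bt^{-2}$.*

*Proof of Lemma 3.* Fix $t$ and $p$, take $\lambda=4\varepsilon_t$, and set

$$W_\tau=\exp\big(\lambda Z^\tau(p)-\lambda^2C^\tau(p)/8\big).$$

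Passing from $W_\tau$ to $W_{\tau+1}$ multiplies it by one factor $e^{\lambda\xi_m^\tau-\lambda^2/8}$ for each selected arm with context in $p$. Given $\mathcal F^\tau$, both $W_\tau$ and this set of arms are determined, and the factors are independent with means at most one by (6). Hence $\mathbb E[W_t]\le W_1=1$.

If $C^t(p)=0$, then $W_t=1$. On the disjoint event $A=\{C^t(p)>K(t),\ Z^t(p)>\varepsilon_tC^t(p)\}$, we have $W_t\ge\exp(2\varepsilon_t^2C^t(p))\ge t^3$. Thus $\Pr(C^t(p)=0)+t^3\Pr(A)\le1$, which gives

$$\Pr(A)\le t^{-3}\Pr(C^t(p)\ge1)\le t^{-3}\,\mathbb E[C^t(p)]. \tag{7}$$

Taking $\lambda=-4\varepsilon_t$ gives the same bound for negative deviations. Now sum over both signs and all $p$, using $\sum_pC^t(p)\le Bt$. □

The remaining step is deterministic.

**Lemma 4** (Bound for a clean slot). *If slot $t$ is clean, then $\ell_t\le2Br^{\max}t^{-\kappa}+2BLD^{\alpha/2}T^{-\kappa}$.*

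*Proof of Lemma 4.* Let an arriving arm have context $x\in p$. Since the slot is clean, $C^t(p)>K(t)$ and $|Z^t(p)|\le\varepsilon_tC^t(p)$. The error $\hat r^t(p)-\mu(x)$ equals $r^{\max}Z^t(p)/C^t(p)$ plus an average of differences $\mu(x')-\mu(x)$ with $x'\in p$. By Assumption 1, each such difference has absolute value at most $L(\sqrt D/h_T)^\alpha\le LD^{\alpha/2}T^{-\kappa}$. Hence

$$\|\hat{\boldsymbol r}^t-\boldsymbol\mu^t\|_\infty\le\eta:=r^{\max}\varepsilon_t+LD^{\alpha/2}T^{-\kappa}. \tag{8}$$

The set $\mathcal S^t$ is greedy for $\hat{\boldsymbol r}^t$. Applying (1), then Lemma 1, then (1) again yields

$$u(\boldsymbol\mu^t,\mathcal S^t)+B\eta\ \ge\ u(\hat{\boldsymbol r}^t,\mathcal S^t)\ \ge\ \rho\,u(\hat{\boldsymbol r}^t,\mathcal S^{*,t})\ \ge\ \rho\,u(\boldsymbol\mu^t,\mathcal S^{*,t})-\rho B\eta. \tag{9}$$

So $\ell_t\le(1+\rho)B\eta$. The claim follows because $1+\rho<2$ and $(1+\rho)\sqrt{3/2}<1.6325\cdot1.225<2$. □

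*Proof of Theorem 1.* Substitute Lemmas 2, 3 and 4 into (5), and use

$$\sum_{t\ge1}2Bt^{-2}=\frac{B\pi^2}{3},\qquad\sum_{t=1}^Tt^{-\kappa}\le\int_0^Ts^{-\kappa}\,ds=\frac{T^{1-\kappa}}{1-\kappa}.$$

The three lemmas give the three terms of (3), in order. □
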